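# EXACT MINIMAX ESTIMATES FROM ROBUST TESTS IN SMOOTH FAMILIES AND LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A real parameter, ranging over a compact interval, is estimated from $N$ independent observations with laws in contamination and total variation neighborhoods. The risk is the larger of the probabilities of overshooting and undershooting. Radii and tolerances are of order $r$, where $N^{-1/2}\le r\le r_0$. The family is assumed smooth, with smoothly distributed scores and a uniquely solvable truncated score equation, but no invariance is required. An (M)-estimate then attains the finite sample testing bound up to a factor $1+e^{-cN}$. If also the asymptotic risk has a unique nondegenerate maximum, the minimax risk among all randomized estimates equals this bound exactly. For the Cauchy location family equality fails, and the exponential order of the remainder is sharp.

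*Key words and phrases.* Finite sample minimaxity, least favorable pairs, (M)-estimates, $\varepsilon$-contamination, total variation.

**0. Introduction.** We consider estimates of a real parameter $\theta$ when the law of each observation is only known to be near $P_\theta$. An estimate is charged with the largest probability of exceeding $\theta$, or of falling short of it, by more than a prescribed amount. Every estimate yields tests between pairs of neighborhoods, so its risk is at least that of the hardest of these testing problems. We ask whether this bound can be attained.

Huber (1968) showed that it can, at each sample size, for the location parameter of a log-concave density. There the minimax tests are nested and can be inverted as in Hodges and Lehmann (1963). For other parameters they need not be nested. Huber (1972) suggested that the (M)-estimate formed with the least favorable likelihood ratios might retain a minimax property. Rieder (1980, Theorem 3.1) established such a property in the limit, for neighborhoods shrinking like $N^{-1/2}$ and among asymptotically linear estimates. Rieder (1981) extended the asymptotic bound to arbitrary estimates. Ruckdeschel (2010, Theorem 3.1) expanded the risk of location (M)-estimates up to $o(N^{-1/2})$.

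In other models, testing bounds have been attained up to constant factors (Donoho and Liu (1991)), up to logarithmic factors (Compton and Valiant (2025)), or in the large deviation exponent (van Parys and Zwart (2026)).

We remove the passage to the limit from Rieder's theorem. Under the smoothness and uniqueness assumptions (1.3)–(1.6), an (M)-estimate attains the testing bound at every point, with exponentially small relative error (Theorem 3.2). Under the further nondegeneracy assumption (1.7), an exponentially small randomized correction makes it *exactly* minimax among all estimates, over the full neighborhoods (Theorem 3.3). Both results hold for all scales $r$ from $N^{-1/2}$ up to a constant $r_0$, so small neighborhoods of fixed size are included. The shape parameter of the gamma family is an example. Assumption (1.7) cannot simply be omitted, and without it the exponential order cannot be improved (Theorem 5.1).

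Our assumptions are stronger than Rieder's; in particular, they exclude discrete families. The constant $r_0$ is not computed.

The least favorable pairs are those of Huber (1965, 1968) and Rieder (1977); see also Huber and Strassen (1973). The change of measure in Lemma 2.3 is that of Bahadur and Rao (1960). The main new step is a repair of the nesting of the tests, which costs less than the quadratic decrease of their risk away from the hardest point.

**1. The model.** Let $P_\theta$ have a strictly positive density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $(\Omega,\mathcal B)$, for $\theta$ in an open interval $\Theta$. Let $K\subset\Theta$ be a compact interval of positive length. Smooth will mean $C^\infty$. Fix smooth functions $\varepsilon,\delta\ge0$ and $\tau>0$ on $\Theta$, with $\varepsilon+\delta>0$. At scale $r>0$, define the set of probability measures

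$$\mathcal P_\theta=\{Q:\ Q\ge(1-r\varepsilon(\theta))P_\theta-r\delta(\theta)\ \text{ on }\mathcal B\},\tag{1.1}$$

and let $\mathcal P_\theta^N$ consist of all products of $N$ of its members, equal or not. An estimate is any real measurable function of the sample and of an independent uniform variable $U$. Its risk and the minimax risk are

$$R(T)=\sup_{\theta\in K}\ \sup_{W\in\mathcal P^N_\theta}W(T>\theta+r\tau(\theta))\vee W(T<\theta-r\tau(\theta)),\qquad R_{N,r}=\inf_TR(T).\tag{1.2}$$

Dots denote derivatives in the parameter. The following four assumptions are in force throughout.

(1.3) For each $x$, $\log p_\theta(x)$ is $C^2$ in $\theta$, with derivative $\Lambda_\theta(x)$. On compact subsets of $\Theta$, $\int\Lambda_\theta^2\,dP_\theta$ is bounded and $|\dot\Lambda_\theta(x)|\le C(1+|\Lambda_\theta(x)|)$ for all $x$.

It follows that $\int|\ddot p_\theta|\,d\mu$ is locally bounded. Hence $\theta\mapsto p_\theta\in L^1(\mu)$ has the locally Lipschitz derivative $\Lambda_\theta p_\theta$, and $\int\Lambda_\theta\,dP_\theta=0$.

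(1.4) $\varepsilon(\theta)+2\delta(\theta)<2\tau(\theta)\int\Lambda_\theta^+\,dP_\theta$ for $\theta\in K$.

As in Rieder (1980), continuous functions $d'_\theta<0<d''_\theta$ are then determined by

$$\int(d'_\theta-\Lambda_\theta)^+dP_\theta=\frac{\varepsilon(\theta)+2\delta(\theta)}{2\tau(\theta)}=\int(\Lambda_\theta-d''_\theta)^+dP_\theta .$$

Put $\psi^*_\theta=d'_\theta\vee\Lambda_\theta\wedge d''_\theta$, which has mean zero under $P_\theta$, and $\sigma(\theta)=\tau(\theta)(\int\psi_\theta^{*2}dP_\theta)^{1/2}$. Rieder's asymptotic minimax risk at $\theta$ is $\Phi(-\sigma(\theta))$. Put also $\Lambda_{\theta,\zeta}=(\log p_\zeta-\log p_\theta)/(\zeta-\theta)$ and $\Lambda_{\theta,\theta}=\Lambda_\theta$.

(1.5) The function $P_\theta(\Lambda_{\theta,\zeta}\le y)$ is smooth in $(y,\theta,\zeta)$, with positive $y$-derivative, in a neighborhood of $\{(y,\theta,\theta):\theta\in K,\ d'_\theta\le y\le d''_\theta\}$.

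(1.6) $(\theta-t)\int\psi^*_t\,dP_\theta>0$ for distinct $\theta,t\in K$.

By Lemma 2.1 below, $\sigma$ is smooth. Exact minimaxity requires one more assumption.

(1.7) $\sigma$ has a unique minimizer $t_0$ on $K$. Either $\ddot\sigma(t_0)>0$, or $t_0$ is an endpoint and $\dot\sigma(t_0)\neq0$.

We always take $0<r\le r_0$ and $\lambda=Nr^2\ge1$, and decrease $r_0$ when necessary. Positive constants $c,C$ depend only on the model and on $K$. The symbol $o(\cdot)$ refers to $r\to0$, uniformly in $N\ge r^{-2}$ and in all other variables. We write $A\lesssim B$ for $A\le e^{o(N)}B$. Thus $N^C$, $1/r$ and $e^{C\lambda}$ are all $\lesssim1$.

**2. The risk of a test.** For $t\in K$, define $\theta_0=\theta_0(t)$ and $\theta_1=\theta_1(t)$ by

$$\theta_0+r\tau(\theta_0)=t=\theta_1-r\tau(\theta_1).$$

They are smooth in $(t,r)$ and increasing in $t$. Let $J$ be the interval of those $t$ for which both lie in $K$. Its distance from the endpoints of $K$ is of exact order $r$.

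Abbreviate $\varepsilon_j=r\varepsilon(\theta_j)$, $\delta_j=r\delta(\theta_j)$, $v_j=\varepsilon_j+\delta_j$ and $\tilde p_j=(1-\varepsilon_j)p_{\theta_j}$. Then

$$\ell_t:=r^{-1}\log(\tilde p_1/\tilde p_0)=\alpha_1\Lambda_{\theta_0,\theta_1}+\alpha_0,$$

where $\alpha_1,\alpha_0$ are smooth in $(t,r)$ and equal $2\tau(t)$ and $0$ at $r=0$. By (1.3) and Gronwall's inequality,

$$|\ell_t-2\tau(t)\Lambda_t|\le Cr(1+|\Lambda_t|),\qquad|\partial_t\ell_t|\le C(1+|\ell_t|).\tag{2.1}$$

Determine $y'_t,y''_t$ from

$$\int(\tilde p_0-e^{-ry'_t}\tilde p_1)^+d\mu=\delta_0+e^{-ry'_t}v_1,\qquad\int(\tilde p_1-e^{ry''_t}\tilde p_0)^+d\mu=\delta_1+e^{ry''_t}v_0.\tag{2.2}$$

Let $g',g''$ be the two integrands, normalized to probability densities. Define $Q_{0,t},Q_{1,t}$ by the densities

$$q_0=\tilde p_0+v_0g''-\delta_0g',\qquad q_1=\tilde p_1+v_1g'-\delta_1g''.$$

Write $E_{j,t}$ for expectation under $Q_{j,t}^N$. Finally, put

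$$\psi_t=y'_t\vee\ell_t\wedge y''_t,\qquad V_t=\frac{\psi_t-y'_t}{y''_t-y'_t},\qquad L_t=r\sum_{i=1}^N\psi_t(x_i),\qquad Z_t=\sum_{i=1}^NV_t(x_i)(1-V_t(x_i)).$$

LEMMA 2.1. (a) *Equations (2.2) have unique solutions. These are smooth in $(t,r)$ up to $r=0$, where they equal $2\tau(t)d'_t$ and $2\tau(t)d''_t$. Uniformly on $\Omega$, $|\psi_t-\psi_s|\le C|t-s|$ and $|\psi_t-2\tau(t)\psi^*_t|\le Cr$.*

(b) *We have $Q_{j,t}\in\mathcal P_{\theta_j}$, $q_j>0$ and $q_1/q_0=e^{r\psi_t}$.*

(c) *Under $Q_{j,t}$, the law of $V_t$ consists of masses at $0$ and $1$ and a density on $[0,1]$. All three are positive and jointly smooth in their arguments and $(t,r)$, up to $r=0$.*

(d) *For $Q\in\mathcal P_{\theta_0}$ and bounded measurable $f$,*

$$\int f\,d(Q-Q_{0,t})\le v_0\int(\sup f-f)g''d\mu+\delta_0\int(f-\inf f)g'd\mu.\tag{2.3}$$

*The same holds with the index $1$, if $g'$ and $g''$ are interchanged.*

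PROOF. Uniqueness follows from monotonicity. The second integral in (2.2), at $y$, equals

$$(1-\varepsilon_1)P_{\theta_1}(\ell_t>y)-e^{ry}(1-\varepsilon_0)P_{\theta_0}(\ell_t>y).$$

By (1.5) this is smooth, and it vanishes at $r=0$. So its quotient by $r$ is smooth. By differentiability in $L^1$, the quotient equals $\int(2\tau(t)\Lambda_t-y)^+dP_t$ at $r=0$. There the equation has the solution $2\tau(t)d''_t$, with $y$-derivative $-P_t(\Lambda_t>d''_t)<0$. The implicit function theorem applies. The first equation is treated alike, and (2.1) completes (a).

Substitution of (2.2) gives (b) on each of the sets $\{\ell_t<y'_t\}$, $\{y'_t\le\ell_t\le y''_t\}$ and $\{\ell_t>y''_t\}$. Part (c) follows from (a), (b) and (1.5).

Taking complements in (1.1) gives $Q\le(1-\varepsilon_0)P_{\theta_0}+v_0$. Integration over the level sets of $f$ yields

$$\int f\,dQ\le\int f\tilde p_0\,d\mu+v_0\sup f-\delta_0\inf f,\tag{2.4}$$

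which is (2.3). $\square$

A test is a measurable function $\phi:\Omega^N\to[0,1]$. Its maximal errors at $t$ are

$$e_0(t,\phi)=\sup_{W\in\mathcal P^N_{\theta_0(t)}}\int\phi\,dW,\qquad e_1(t,\phi)=\sup_{W\in\mathcal P^N_{\theta_1(t)}}\int(1-\phi)\,dW .$$

If $\phi$ is a nondecreasing function of $L_t$, then (2.3), applied to one coordinate at a time, shows that these suprema are attained at $Q^N_{0,t}$ and $Q^N_{1,t}$. Hence the minimax testing risk

$$\beta(t)=\inf_\phi\ e_0(t,\phi)\vee e_1(t,\phi)$$

is the common error probability of the Neyman–Pearson test between $Q^N_{0,t}$ and $Q^N_{1,t}$ that has equal errors. It is continuous in $t$, since $q_0,q_1$ are continuous in $L^1$. Put $\beta^*=\max_J\beta$.

LEMMA 2.2. *Every estimate satisfies $R(T)\ge\beta^*$.*

PROOF. The measures $Q^N_{1,t}$ are mutually equivalent, so $Q^N_{1,t}(T=t)=0$ for all but countably many $t$. For all other $t\in J$, the test that rejects when $T>t$ has both errors at most $R(T)$ under the pair $Q^N_{j,t}$. Now use the continuity of $\beta$. $\square$

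The atoms of $L_t$ are set aside as follows. Let $D_t$ be the event that $0<V_t(x_i)<1$ for at least eight indices $i$. By Lemma 2.1(c), $Q^N_{j,t}(D_t^c)\le e^{-cN}$, and on $D_t$ the statistic $L_t$ has a density. Define

$$a_0(t,k)=Q^N_{0,t}(L_t>k,\ D_t),\qquad a_1(t,k)=Q^N_{1,t}(L_t<k,\ D_t).$$

LEMMA 2.3. *On $K\times[-1,1]$,*

$$\log a_j(t,k)=\log\Phi\Big(-\sqrt\lambda\,\sigma(t)-\frac{(-1)^jk}{2\sqrt\lambda\,\sigma(t)}\Big)+\lambda\rho(t)+\rho_j(t,k),\tag{2.5}$$

*where $\rho,\rho_0,\rho_1$ are $C^2$ and are $o(1)$ together with their derivatives of order at most two.*

PROOF. The function $M(\zeta)=\int e^{\zeta\psi_t}dQ_{0,t}$ is entire in $\zeta$ and smooth in $(t,r)$, and $M(0)=M(r)=1$. On a small fixed disc, Cauchy's formula gives

$$\log M(\zeta)=\zeta(\zeta-r)S(\zeta,t,r),$$

with $S$ smooth up to $r=0$ and $S(0,t,0)=2\sigma(t)^2$. Hence $r^{-2}\log M(rz)=z(z-1)S(rz,t,r)$ has a real critical point $z_t$ with critical value $-I(t)$. Both $z_t$ and $I(t)$ are smooth in $(t,r)$, and at $r=0$ they equal $1/2$ and $\sigma(t)^2/2$. Put $\rho=\sigma^2/2-I$.

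Under $d\hat Q=e^{rz_t\psi_t}dQ_{0,t}/M(rz_t)$, the mean of $\psi_t$ is zero. Split its characteristic function into the atomic and continuous parts, $f=f_a+f_c$. Integration by parts gives $|f_c(s)|\le C/|s|$. The law of $\sum\psi_t(x_i)$ under $\hat Q^N$, restricted to $D_t$, has the integrable Fourier transform

$$f_D=\sum_{n\ge8}\binom Nnf_c^nf_a^{N-n}.$$

Since $dQ^N_{0,t}=e^{-\lambda I-z_tL_t}d\hat Q^N$, inversion yields

$$\sqrt\lambda\,e^{\lambda I(t)}a_0(t,k)=\frac1{2\pi}\int\frac{e^{-wk}}{w}f_D(u/\sqrt N)\,du,\qquad w=z_t+iu/\sqrt\lambda .$$

For $a_1$ the kernel is $e^{(1-w)k}/(1-w)$.

Replace $z_t$ by $1/2$ and $f_D(u/\sqrt N)$ by $e^{-2\sigma^2u^2}$. This gives the corresponding formulas for a log likelihood ratio distributed as $\mathcal N(\mp2\lambda\sigma^2,4\lambda\sigma^2)$. The integrals therefore become

$$\Gamma_j(t,k)=\sqrt\lambda\,e^{\lambda\sigma^2/2}\,\Phi\big(-\sqrt\lambda\sigma-(-1)^jk/(2\sqrt\lambda\sigma)\big).$$

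This representation shows that the derivatives of $\Gamma_j$ of each order are bounded, uniformly in $\lambda\ge1$. By Mills' ratio, $\Gamma_j\ge c$. The kernels and their derivatives of order at most two are $O(1+|u|)$, and the replacement changes them by $O(r)(1+|u|)$. It thus suffices to prove

$$\int(1+|u|)\,\big|\partial_t^m\{f_D(u/\sqrt N)-e^{-2\sigma^2u^2}\}\big|\,du=o(1),\qquad m=0,1,2.\tag{2.6}$$

For $|s|\le s_0$, with $s_0$ small, we have $f(s)=\exp(-s^2S_1(s,t,r))$. Here $S_1$ is smooth, $S_1(0,t,0)=2\sigma(t)^2$ and $\operatorname{Re}S_1\ge c$. On $|u|\le s_0\sqrt N$, dominated convergence gives (2.6) with $f^N$ in place of $f_D$. The eight terms of $f^N-f_D$ and their derivatives are exponentially small there, because $|f_a|\le f_a(0)\le1-c$.

For $|s|\ge s_0$ we have $|f_c(s)|\le f_c(0)-c$, by compactness and the decay of $f_c$. The $m$th $t$-derivatives of $f_a$ and $f_c$ are $O(|s|^m)$. After two differentiations, every term of $f_D$ retains six undifferentiated factors $f_c$. Summing by the binomial theorem,

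$$|\partial_t^mf_D(s)|\le CN^2|s|^{-4}(1-c)^N .$$

This completes (2.6). $\square$

COROLLARY 2.4. *Let $a_0,a_1$ be any functions satisfying (2.5). Then $a_j$, $-\partial_ka_0$ and $\partial_ka_1$ are $\gtrsim1$, and all derivatives of order at most two are $\lesssim1$. Moreover $c\le\partial_k\log(a_1/a_0)\le C$.*

*The equation $a_0(t,k)=a_1(t,k)$ has a unique solution $k(t)$ in $[-1,1]$, and $k,\dot k,\ddot k$ are $o(1)$. The common value $a(t)$ satisfies*

$$\log a(t)=\log\Phi(-\sqrt\lambda\,\sigma(t))+o(\lambda),\tag{2.7}$$

*and this relation may be differentiated twice.*

PROOF. By Mills' ratio, $-\partial_k\log\Gamma_0$ and $\partial_k\log\Gamma_1$ lie in $[c,C]$. This gives the first assertions. Up to $o(1)$ in $C^2$, $\log(a_1/a_0)$ equals $\log(\Gamma_1/\Gamma_0)$. The latter is bounded in $C^3$ and vanishes identically on $k=0$. Implicit differentiation gives the assertions on $k$. Substitution into (2.5) gives (2.7). $\square$

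From now on $k(t)$ and $a(t)$ belong to the functions of Lemma 2.3. The Bayes test $1\{L_t>k(t)\}$ has both errors in $[a(t),a(t)+e^{-cN}]$. Therefore

$$a(t)\le\beta(t)\le a(t)+e^{-cN}.\tag{2.8}$$

In particular $\beta\gtrsim1$, and $\log\beta$ has the expansion (2.7), without differentiation. For $r=N^{-1/2}$ we obtain $\beta(t)\to\Phi(-\sigma(t))$, which is Rieder's value.

**3. The minimax result.** We first show that the tests are nested outside a very small set. Choose $C_0$ so that the members of $\mathcal P_\theta$, $\mathcal P_{\theta_0(\theta)}$ and $\mathcal P_{\theta_1(\theta)}$ are within $C_0r$ of $P_\theta$ in total variation. Let $\mathcal W_\theta$ consist of all products of $N$ laws within this distance of $P_\theta$. For $\eta,b>0$, let $G_\theta(b)$ be the event that, for all $s,t\in K$,

$$\begin{aligned}L_t-L_s&\le-brN(t-s)&&\text{if }\theta-\eta\le s<t\le\theta+\eta,\\ \operatorname{sign}(\theta-t)L_t&\ge brN&&\text{if }|t-\theta|\ge\eta,\\ Z_t&\ge bN.\end{aligned}\tag{3.1}$$

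LEMMA 3.1. *There are constants $\eta,b>0$ and a number $\xi=e^{-cN}$ such that, with $G_\theta=G_\theta(b)$, for all $\theta,t\in K$ and all intervals $B$,*

$$W(G_\theta^c)\le\xi^3\quad(W\in\mathcal W_\theta),\qquad Q_{j,t}(V_t\in\{0,1\})^{N-1}\le\xi^3,\tag{3.2}$$

$$Q^N_{j,t}(L_t\in B,\ Z_t>0,\ G_t^c)\le\xi^3|B|,\tag{3.3}$$

$$W\Big(r\sum_{i=2}^N\psi_t(x_i)\in B\Big)\lesssim|B|+\xi^3\quad(W\in\mathcal W_t).\tag{3.4}$$

PROOF. Fix $\theta^\circ\in K$, and write $\psi_{t,r}$ to show the dependence on $r$. Let $m_\eta(x)$ be the supremum of $(\psi_{t,r}(x)-\psi_{s,r}(x))/(t-s)$ over $0\le r\le\eta$ and $s<t$ in $K$ within $2\eta$ of $\theta^\circ$. These functions are uniformly bounded.

For almost every $x$, $\Lambda_{\theta^\circ}(x)$ is not a truncation point. Then $\partial_t\psi_{t,r}(x)$ is continuous near $(\theta^\circ,0)$, and $m_\eta(x)$ tends to its value at that point as $\eta\to0$. Differentiating $\int\psi_{t,0}\,dP_t=0$, we find

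$$\lim_{\eta\to0}\int m_\eta\,dP_{\theta^\circ}=-2\tau(\theta^\circ)\int\psi^*_{\theta^\circ}\Lambda_{\theta^\circ}\,dP_{\theta^\circ}<0.$$

For small $\eta$, the mean of $m_\eta$ is therefore at most $-c$ under all laws within $C_0r$ of some $P_\theta$ with $|\theta-\theta^\circ|\le\eta$. Hoeffding's inequality and a finite cover of $K$ show that the first line of (3.1) fails with probability at most $e^{-cN}$, for suitable $\eta$ and $b$.

In the other two lines, the summands have means bounded away from zero. This follows from compactness, with (1.6) in one case and the equivalence of the $P_\theta$ in the other. The summands are uniformly Lipschitz in $t$, so Hoeffding's inequality on a fixed finite grid suffices. Halving $b$, we have $W(G_\theta(2b)^c)\le e^{-cN}$. With Lemma 2.1(c) this gives (3.2).

A change of one observation alters the left sides of (3.1) by at most $Cr(t-s)$, $Cr$ and $1$. So if $x\notin G_t$, the sample with $x_i$ replaced by an independent copy lies outside $G_t(2b)$. That event is independent of $x_i$. Given the other observations, the probability that $0<V_t(x_i)<1$ and $L_t\in B$ is at most $C|B|/r$. Summing over $i$ and decreasing $c$ proves (3.3).

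Finally, each factor $Q$ of $W$ dominates the restriction of $Q\wedge Q_{0,t}$ to $\{0<V_t<1\}$. This component has mass at least $c$, and under it $\psi_t$ has a bounded density. With probability at least $1-(1-c)^{N-1}$, one of $x_2,\dots,x_N$ is drawn from its component. Conditioning on the others proves (3.4). $\square$

Note that $G_\theta\subset D_t$ for every $t$, and that $rN\ge1/r$. Let $H_t=L_t-k(t)$, with any function $k$ such that $|k|,|\dot k|\le1$. For all samples,

$$|H_t-H_s|\le CrN|t-s|\le N|t-s|.\tag{3.5}$$

On $G_\theta$,

$$\begin{gathered}H_t-H_s\le-(t-s)\quad\text{if }\theta-\eta\le s<t\le\theta+\eta,\\ (\theta-t)H_t>0\quad\text{if }|t-\theta|\ge\eta.\end{gathered}\tag{3.6}$$

In particular, on $G_\theta$, $H_t\ge0$ implies $H_s>0$ for all $s<t$.

With the function $k$ of Section 2, define the (M)-estimate

$$T_N=\sup\{t\in J:L_t>k(t)\}.$$

Here and below the supremum of the empty set is $\min J$.

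THEOREM 3.2. *Assume (1.3)–(1.6). There are $r_0,c>0$ such that, for $r\le r_0$, $N\ge r^{-2}$ and every $t\in J$,*

$$\sup_{W\in\mathcal P^N_{\theta_0(t)}}W(T_N>t)\ \vee\sup_{W\in\mathcal P^N_{\theta_1(t)}}W(T_N<t)\le(1+e^{-cN})\beta(t).\tag{3.7}$$

*Consequently $\beta^*\le R_{N,r}\le R(T_N)\le(1+e^{-cN})\beta^*$.*

PROOF. If $T_N<t$, then $L_t\le k(t)$. On $G_t$, $T_N>t$ implies $L_t>k(t)$, by (3.6). Since the $Q^N_{j,t}$ are least favorable for this test, the left side of (3.7) is at most $a(t)+2\xi^3$. Now use (2.8) and $\beta\gtrsim1$.

For $\theta\in K$, the point $\theta+r\tau(\theta)$ either belongs to $J$ or exceeds $\max J$. In the second case $T_N$ cannot overshoot. Undershooting is treated alike, and Lemma 2.2 gives the lower bound. $\square$

REMARKS. (1) The result is local as well as global. Let $K'\subset K$ be any subinterval whose associated interval $J'$ has positive length. By (3.7) and Lemma 2.2, the projection of $T_N$ onto $J'$ is minimax on $K'$ up to the same factor.

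(2) With the critical value $0$ in place of $k(t)$, the proof gives (3.7) with the factor $1+o(1)$, since $a_j(t,0)/a(t)\to1$. This is the estimate suggested by Huber (1972).

Our main result is that the remainder can be removed altogether.

THEOREM 3.3. *Assume (1.3)–(1.7). There are $r_0,c>0$ such that, for $r\le r_0$ and $N\ge r^{-2}$,*

$$R_{N,r}=\max_{t\in J}\beta(t).$$

*The minimax risk is attained by a randomized estimate $T_N^*$ with*

$$W(|T^*_N-T_N|>e^{-cN})\le e^{-cN}\qquad(\theta\in K,\ W\in\mathcal P^N_\theta).$$

**4. Construction of an exactly minimax estimate.** We shall find tests $\tilde\phi_t$, $t\in J$, which are nonincreasing in $t$ at *every* sample and satisfy

$$e_0(t,\tilde\phi_t)\vee e_1(t,\tilde\phi_t)\le\beta^*.\tag{4.1}$$

Let $t^*$ maximize $\beta$ on $J$. We take $\tilde\phi_{t^*}$ to be the minimax test

$$\phi^*=1\{L_{t^*}>k^*\}+\gamma1\{L_{t^*}=k^*\}.$$

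Its errors are equal, so Corollary 2.4 gives $k^*=o(1)$.

We first need a smooth substitute for $\beta$. The test $\phi^*$ compares $\sum V_{t^*}(x_i)$ with a constant. Let $\chi_t$ compare $\sum V_t(x_i)$ with the same constant, using the same $\gamma$. It is a Neyman–Pearson test at $t$. Its critical value $k^\circ(t)$ for $L_t$ is smooth, with $k^\circ(t^*)=k^*$ and $|\dot k^\circ|\le CrN$. Put

$$\bar a_0(t,k)=a_0(t,k)+E_{0,t}[\chi_t;D_t^c],\qquad\bar a_1(t,k)=a_1(t,k)+E_{1,t}[1-\chi_t;D_t^c].$$

The added terms are integrals of fixed functions of $(V_t(x_1),\dots,V_t(x_N))$. By Lemma 2.1(c), they and their first two derivatives are $O(N^2e^{-cN})$. Hence the $\bar a_j$ also satisfy (2.5).

Let $\bar k(t)$ and $\bar a(t)$ be given by Corollary 2.4. Then $|\bar k-k|\le e^{-cN}$, $\bar k(t^*)=k^*$ and $\bar a(t^*)=\beta^*$. In this section $H_t=L_t-\bar k(t)$. Define

$$\bar\phi_t=1\{H_t\ge0\}\ \text{ on }D_t,\qquad\bar\phi_t=\chi_t\ \text{ on }D_t^c.$$

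Both errors of $\bar\phi_t$ under the pair $Q^N_{j,t}$ equal $\bar a(t)$.

LEMMA 4.1. *For $t\in J$, $\ \bar a(t)\le\beta^*(1-c(t-t^*)^2)$.*

PROOF. Put $\Psi(t,k)=(e^k\bar a_0+\bar a_1)/(1+e^k)$. Since $\partial_ka_1=-e^k\partial_ka_0$, we have $\partial_k\Psi(t^*,k^*)=0$. So $\bar a(t)=\Psi(t,\bar k(t))$ and $\Psi(t,k^\circ(t))$ have the same derivative at $t^*$. The second function is the Bayes risk of the Bayes test $\chi_t$. For $t\in J$ near $t^*$ it is thus at most $\beta(t)\le\beta^*$, with equality at $t^*$. Therefore

$$\dot{\bar a}(t^*)(t-t^*)\le0\qquad(t\in J).\tag{4.2}$$

Fix a small interval about $t_0$. Outside it, (1.7) and (2.7) show that $\log\beta$ and $\log\bar a$ are at most $\log\beta^*-c\lambda$. In particular, $t^*$ lies inside it.

Inside it, differentiate (2.7). The function $\log\Phi(-x)$ is concave, with derivative at most $-x$. If $\ddot\sigma(t_0)>0$, the second derivative of $\log\bar a$ is therefore at most $-c\lambda$. If $\dot\sigma(t_0)\ne0$, its first derivative has constant sign and modulus at least $c\lambda$. In either case (4.2) gives the assertion. $\square$

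It is enough to construct $\tilde\phi_t\le\phi^*$ for $t>t^*$. The reflection $\theta\mapsto-\theta$, $\phi\mapsto1-\phi$ then supplies $\tilde\phi_t\ge\phi^*$ for $t<t^*$. Note that $t^*+3\xi\in K$. For $u\in K$, $u\ge t^*$, define

$$\phi_u=\phi^*\cdot\Big(1\{H_s\ge0\text{ for all }s\in[t^*,u]\}\vee1\{H_{t^*}\ge(u-t^*)Z_{t^*}\}\Big).$$

The first indicator stops at the first crossing of zero. The second keeps the test unchanged on samples in which all observations are truncated. These tests have three properties.

(i) $\phi_u$ is nonincreasing and left continuous in $u$, and $\phi_{t^*}=\phi^*$.

(ii) On any $G_\theta$, $\phi_u=1\{H_u\ge0\}$ for $u>t^*$. Indeed, if $H_u\ge0$, use (3.6). If $H_u<0$, then (3.5) gives $H_{t^*}<CrN(u-t^*)\le(u-t^*)Z_{t^*}$.

(iii) For $u\le t^*+2\xi$, $\phi_u$ is nondecreasing in the variables $V_s(x_i)$, $s\in[t^*,u]$. This holds because $r(y''_{t^*}-y'_{t^*})v-(u-t^*)v(1-v)$ increases on $[0,1]$.

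Fill in the jumps by putting

$$\mathcal C=\{\pi\phi_u+(1-\pi)\phi_{u+}:\ t^*\le u<t^*+2\xi,\ 0\le\pi\le1\}.$$

This family is totally ordered.

LEMMA 4.2. *For $t\in[t^*,t^*+3\xi]$ there is a law $W_t$ such that $e_0(t,\phi)=\int\phi\,dW_t^N$ for all $\phi\in\mathcal C$. For each $\phi\in\mathcal C$, the function $F(t)=e_0(t,\phi)-\bar a(t)$ is strictly increasing on this interval.*

PROOF. Let $A'$ and $A''$ be the sets on which $V_s$ equals $0$, respectively $1$, for all $s\in[t^*,t^*+2\xi]$. By (2.1), both have $P_{\theta_0(t)}$-probability at least $c$. The law

$$W_t=(1-\varepsilon_0)P_{\theta_0}+v_0P_{\theta_0}(\cdot\mid A'')-\delta_0P_{\theta_0}(\cdot\mid A')$$

belongs to $\mathcal P_{\theta_0}$. It attains (2.4) whenever $f$ is maximal on $A''$ and minimal on $A'$. By (iii), replacing one factor at a time proves the first assertion.

Collapsing each of $A',A''$ to one of its points does not change $\phi$, and it turns the two conditional laws into fixed point masses. The image of $W_t$ then has a bounded Lipschitz derivative in total variation, by (1.3). Hence $\dot F$ has a Lipschitz constant $\lesssim1$.

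Since $\phi\le\phi^*$, we have $F(t^*)\le0$. At $t=t^*+3\xi$, (ii) and (3.6) give $\phi\ge\phi_{t^*+2\xi}\ge1\{H_t\ge-\xi\}$ on $G_t$. Therefore

$$F(t)\ge a_0(t,\bar k(t)-\xi)-a_0(t,\bar k(t))-2\xi^3\gtrsim\xi.$$

So $\dot F\gtrsim1$ at some point. The interval has exponentially small length, so $\dot F>0$ throughout. $\square$

LEMMA 4.3. *Let $t=t^*+h$ with $0<h\le\xi$, and put $\omega=\xi^{3/2}h$. There is $\tilde\phi_t\in\mathcal C$ with $\phi_{t+\omega}\le\tilde\phi_t\le\phi_{t-\omega}$ and*

$$e_0(t,\tilde\phi_t)=\bar a(t),\qquad e_1(t,\tilde\phi_t)\le\bar a(t)+e^{o(N)}\xi h^2.$$

PROOF. Let $\phi$ denote any member of $\mathcal C$ with index $u<t^*+2h$. By (3.5), and because $|k^\circ(t)-\bar k(t)|\le Nh$,

$$\phi=\bar\phi_t=1\{H_t>0\}\qquad\text{whenever }|H_t|>2Nh.\tag{4.3}$$

By (2.1) there is a $C$ such that $\ell_t(x)>y''_t+Ch$ implies $V_s(x)=1$ for all $s\in[t^*,t^*+2h]$. Likewise $\ell_t(x)<y'_t-Ch$ implies $V_s(x)=0$ for these $s$. The remaining truncated points form the set

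$$Y=\{y'_t-Ch\le\ell_t\le y'_t\}\cup\{y''_t\le\ell_t\le y''_t+Ch\}.$$

By (1.5), $P_{\theta_0}(Y)\le Ch$. The right sides of (2.2) are at least $cr$, so $g',g''\le Ch\,p_{\theta_0}$ on $Y$. Thus

$$Q_{0,t}(Y)\le Ch,\qquad\int_Y(g'+g'')\,d\mu\le Ch^2.\tag{4.4}$$

*Step 1: the pair $Q^N_{j,t}$ is almost least favorable.* We claim that

$$0\le e_0(t,\phi)-E_{0,t}\phi\lesssim\xi h^2,\qquad0\le e_1(t,\phi)-E_{1,t}(1-\phi)\lesssim\xi h^2.\tag{4.5}$$

Take $W\in\mathcal P^N_{\theta_0}$ and replace its factors by $Q_{0,t}$, one at a time. Each replacement is bounded by (2.3), where $f(x)$ is the mean of $\phi$ with one coordinate fixed at $x$.

By (iii), $f=\sup f$ on $\{g''>0\}\setminus Y$. If $x\in\{g''>0\}\cap Y$, move $x$ to a point with $\ell_t>y''_t+Ch$. This leaves $H_t$ unchanged, so (4.3) and (3.4) give

$$\sup f-f(x)\lesssim h+\xi^3\lesssim\xi.$$

The term with $g'$ is handled in the same way. Now (4.4) proves the first claim, and the second is symmetric.

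*Step 2: comparison with $\bar\phi_t$.* Suppose $Z_t=0$ and no observation lies in $Y$. Then $V_{t^*}(x_i)=V_t(x_i)$ for all $i$, and $Z_{t^*}=0$. Hence $\phi=\phi^*=\chi_t=\bar\phi_t$.

By (3.2) and (4.4), the event that $Z_t=0$ and some observation lies in $Y$ has probability $\lesssim\xi^3h$. The case $Z_t>0$ is covered by (4.3) and (3.3). Together these give

$$E_{0,t}[\,|\phi-\bar\phi_t|;\ G_t^c]\lesssim\xi^3h.\tag{4.6}$$

On $G_t$, (ii), (3.5) and (3.6) give

$$1\{0\le H_t<\omega\}\le\bar\phi_t-\phi_{t+\omega}\le1\{0\le H_t<N\omega\},$$

$$1\{-\omega\le H_t<0\}\le\phi_{t-\omega}-\bar\phi_t\le1\{-N\omega\le H_t<0\}.$$

On $D_t$, the density of $H_t$ near zero under $Q^N_{0,t}$ is both $\gtrsim1$ and $\lesssim1$, by Corollary 2.4. With (3.3) and (4.6) we obtain

$$\bar a(t)-E_{0,t}\phi_{t+\omega}\gtrsim\omega,\qquad E_{0,t}\phi_{t-\omega}-\bar a(t)\gtrsim\omega,\tag{4.7}$$

$$E_{0,t}|\phi-\bar\phi_t|\lesssim\omega\qquad\text{if }\phi_{t+\omega}\le\phi\le\phi_{t-\omega}.\tag{4.8}$$

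*Step 3: choice of the test.* Since $\xi h^2\le\xi^{1/2}\omega$, (4.5) and (4.7) show that

$$e_0(t,\phi_{t+\omega})<\bar a(t)<e_0(t,\phi_{t-\omega}).$$

By Lemma 4.2 and (i), $e_0(t,\cdot)$ takes all intermediate values on $\mathcal C$. Choose $\tilde\phi_t\in\mathcal C$ between these two tests, with $e_0(t,\tilde\phi_t)=\bar a(t)$. We have the identity

$$e^{\bar k(t)}\{E_{0,t}\tilde\phi_t-\bar a(t)\}+\{E_{1,t}(1-\tilde\phi_t)-\bar a(t)\}=E_{0,t}\big[(\tilde\phi_t-\bar\phi_t)(e^{\bar k(t)}-e^{L_t})\big].$$

By (4.3) and (4.8), the right side has modulus $\lesssim h\omega\le\xi h^2$. By (4.5), so has the first brace. The same bound therefore holds for the second brace, and another use of (4.5) finishes the proof. $\square$

PROOF OF THEOREM 3.3. For $t\in J$ with $t^*<t\le t^*+\xi$, take the tests of Lemma 4.3. By Lemma 4.1 and $\beta^*\gtrsim1$, they satisfy (4.1).

They are also nested. If $s<t$ and $\tilde\phi_t\ge\tilde\phi_s$, Lemma 4.2 gives the contradiction

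$$0=e_0(t,\tilde\phi_t)-\bar a(t)\ge e_0(t,\tilde\phi_s)-\bar a(t)>e_0(s,\tilde\phi_s)-\bar a(s)=0.$$

As $\mathcal C$ is totally ordered, $\tilde\phi_t\le\tilde\phi_s$.

For $t\in J$ with $t>t^*+\xi$, put $\tilde\phi_t=\phi_u$, where $u=t\vee(t^*+\xi+\xi^{5/2})$. This preserves the nesting. On $G_t$,

$$1\{H_t\ge N\xi^{5/2}\}\le\tilde\phi_t\le1\{H_t\ge0\}.$$

For these two bounds the $Q^N_{j,t}$ are least favorable. By (3.2) and Corollary 2.4, both maximal errors of $\tilde\phi_t$ are at most $\bar a(t)+e^{o(N)}\xi^{5/2}$. Lemma 4.1 gives $\beta^*-\bar a(t)\gtrsim\xi^2$, so (4.1) holds again.

Complete the family by reflection and define

$$T^*_N=\sup\{t\in J\cap\mathbb Q:\tilde\phi_t(x)>U\}.$$

Given the sample, $T^*_N>t$ has probability at most $\tilde\phi_t$, and $T^*_N<t$ has probability at most $1-\tilde\phi_t$. As in Theorem 3.2, (4.1) yields $R(T^*_N)\le\beta^*$. Lemma 2.2 gives equality and minimaxity.

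On $G_\theta$, (ii) shows that $T^*_N$ is within $\xi^{5/2}$ of $\sup\{t\in J:H_t>0\}$. By (3.6), this point is within $\sup|\bar k-k|\le e^{-cN}$ of $T_N$. Now apply (3.2). $\square$

**5. Complementary remarks.** Let $p_\theta=\exp(\theta X-A(\theta))$ be an exponential family, and let the law of $X$ be carried by an open interval on which it has a smooth positive density. Then $\dot\Lambda_\theta$ is constant in $x$, and $\Lambda_{\theta,\zeta}$ is $X$ minus a smooth function of $(\theta,\zeta)$. Also, $\psi_t^*$ is a nonconstant nondecreasing function of $X$. Thus (1.3), (1.5) and (1.6) hold whenever the radii satisfy (1.4).

Condition (1.7) is generic. Multiplying $\varepsilon,\delta,\tau$ by $e^{b\theta}$ preserves (1.3)–(1.6) and adds $b\theta$ to $\log\sigma$. The minimum of $\log\sigma+b\theta$ is concave in $b$, and the minimizer is unique wherever this function is differentiable. Sard's theorem, applied to the derivative of $\log\sigma$, excludes degenerate critical points for almost all $b$. So (1.7) holds for almost every $b$.

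For the shape parameter of the gamma family, with constant $\varepsilon,\delta,\tau$ satisfying (1.4), condition (1.7) always holds. To see this, note that $\psi^*_\theta$ minimizes $\int\psi^2dP_\theta$ subject to

$$\int\psi\,dP_\theta=0,\qquad\int|\Lambda_\theta-\psi|\,dP_\theta\le(\varepsilon+2\delta)/\tau.$$

Indeed, these constraints imply $\int\psi^*_\theta(\Lambda_\theta-\psi)\,dP_\theta\le\int\psi^*_\theta(\Lambda_\theta-\psi^*_\theta)\,dP_\theta$.

Write a gamma variable as $X_\theta=BX_{\theta+h}$, with $B$ an independent $\mathrm{Beta}(\theta,h)$ variable. Conditioning on $X_{\theta+h}$ carries $\Lambda_\theta$ into $\Lambda_{\theta+h}$ and preserves the constraints. Hence

$$\sigma(\theta)^2-\sigma(\theta+h)^2\ge\tau^2E\operatorname{Var}(\psi^*_\theta(X_\theta)\mid X_{\theta+h}).$$

As $h\to0$, $B$ tends to $1$ in probability, while $P(B\le1/2)\ge ch$. On an event of probability at least $c$, $X_{\theta+h}$ lies well inside the range where $\psi^*_\theta$ is not truncated. The right side is therefore at least $ch$, and $\dot\sigma<0$. The exact minimax risk is thus that of the test at the right endpoint of $J$.

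Some condition like (1.7) is necessary.

THEOREM 5.1. *Consider the Cauchy location family on $K=[-1,1]$, with constant $\varepsilon,\delta,\tau$ such that $0<\varepsilon+2\delta<2\tau/\pi$. Then (1.3)–(1.6) hold, and for $r\le r_0$ and $N\ge r^{-2}$,*

$$\beta^*+e^{-CN}\le R_{N,r}\le(1+e^{-cN})\beta^*.$$

PROOF. Here $\Lambda_\theta(x)=\Lambda(x-\theta)$ with $\Lambda(y)=2y/(1+y^2)$, and $\int\Lambda_\theta^+dP_\theta=1/\pi$. This gives (1.3) and (1.4). Put $b=\zeta-\theta$ and substitute $x-\theta=\tan\omega$. Under $P_\theta$,

$$p_\theta/p_\zeta=1+b^2/2-b\sqrt{1+b^2/4}\;S,$$

where $S$ has the arcsine law on $[-1,1]$. Since $[d',d'']\subset(-1,1)$, (1.5) follows. Condition (1.6) holds because $\psi^*_0$ is odd and positive on $(0,\infty)$, while $p_0$ is symmetric and strictly unimodal. The upper bound is now Theorem 3.2.

By translation and reflection, $\beta(t)=\beta^*$ for all $t$, and the minimax test has critical value $0$. Thus every test satisfies

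$$E_{0,t}\phi+E_{1,t}(1-\phi)-2\beta^*=E_{0,t}\big[\,|\phi-1\{L_t>0\}|\,|e^{L_t}-1|\,\big].\tag{5.1}$$

Given an estimate $T$, choose $s\in(1/4,1/2)$ such that $\pm s$ are not atoms of $T$ under $P_0^N$. Let $\phi_\pm$ be the conditional probability of $T>\pm s$, given the sample. Then $\phi_-\ge\phi_+$.

Fix $m$ so large that $\Lambda$ is strictly decreasing and less than $d''/2$ on $[m-1,m+1]$. Let $B$ be the set of samples whose first $\lfloor N/2\rfloor$ coordinates are within $\kappa$ of $m$, and whose other coordinates are within $\kappa$ of $-m$. On $B$,

$$\pm L_{\pm s}=rN\{\tau[\Lambda(m-s)-\Lambda(m+s)]+O(\kappa+r+1/N)\}.$$

For a small fixed $\kappa$, this gives $L_s\ge1$ and $L_{-s}\le-1$. The densities of $Q^N_{0,\pm s}$ are at least $c^N$ on $B$. Adding (5.1) at $t=s$ and at $t=-s$, we get

$$4(R(T)-\beta^*)\ge(1-e^{-1})\,c^N\int_B(\phi_-+1-\phi_+)\,dx\ge(1-e^{-1})(2\kappa c)^N.\qquad\square$$

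We have not decided whether the testing bound is exact for discrete families, or under (1.7) for scales $r$ that are not small.
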